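\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\tO}{\tilde O}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Id}{\mathbf I}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\first}{first}
\DeclareMathOperator{\last}{last}
\DeclareMathOperator{\mass}{mass}

\title{Optimal regret with polylogarithmic memory\\ for average reward linear MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study regret minimization in average reward linear MDPs with an arbitrary state space, assuming only that the optimal bias has span at most $H$. Published algorithms with $\sqrt T$ regret under this assumption keep all $T$ transitions and refit on them. We show that this is unnecessary. We give an optimistic Q-learning algorithm whose memory and time per step depend only polylogarithmically on $T$. Its regret is $\tO(d\sqrt{HT}+d^{10}H^4)$, where $d$ is the feature dimension, and the leading term is minimax optimal up to logarithmic factors. A variant that never stores a transition has regret $\tO(d^{3/2}\sqrt{HT}+d^4H)$. The main new tool is a compact representation of a decreasing sequence of optimistic Q-functions. Each block of updates is deliberately weakened, by just enough that one regression on later data can replace the whole block without raising any Q-value.
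\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent that operates without resets produces one ever-growing stream of experience. Model-based algorithms summarize this stream in an estimate of the underlying Markov decision process (MDP). Model-free algorithms such as Q-learning use each observation to update a value function and then discard it. The difference matters most when the state space is too large for a table. The transition kernel then cannot be written down, and an agent that keeps its observations instead needs more memory and more time with every step.

Agrawal and Agrawal \cite{AA} raised this issue for the average reward criterion. They noted that the model-free algorithms with $\sqrt T$ regret either assume that all policies mix and explore, or keep model-like data, in several cases the whole history. They gave a tabular Q-learning algorithm with regret $\tO(H^5S\sqrt{AT})$ for MDPs with $S$ states and $A$ actions in which every policy reaches a common state in expected time $H$.

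The issue has persisted for linear MDPs, the standard model of function approximation. Without mixing assumptions, the published algorithms \cite{Wei,Hong,HT} store every transition. They need the old transitions because a regression target depends on the current value function, which keeps changing. This paper asks how much regret it costs to forget them.

\paragraph{Our contributions.}
We show that it costs nothing in the leading term, up to logarithms. Under the bounded span assumption alone, our algorithm attains the minimax rate $\tO(d\sqrt{HT})$ with memory polynomial in $d$, $H$ and $\log T$. Its time per step is polynomial in the same quantities and linear in $A$. Neither depends on the number of states.

The main obstacle is monotonicity. Our analysis, like many for optimistic Q-learning, needs Q-values that only decrease. In a table, one keeps a running minimum in each entry. With features, a running minimum is a minimum of up to $T$ functions, and discarding one of them may raise the values at states that have not been seen for a long time. We arrange the updates in a binary tree and weaken each subtree by a penalty. The subtree can then be replaced by a single regression as soon as later features cover its own. A determinant argument shows that only $\tO(d)$ subtrees are waiting at any time.

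A second contribution is the variance analysis. We show that changes in the value function are nearly supermartingales along the trajectory, except where the value is held at its cap. Capping by a coarse estimate of $\overline L0$, where $\overline L$ is the averaged Bellman operator of \cite{AA}, makes this exception small enough for the optimal rate.

\paragraph{Organization.}
Section~\ref{sec:setting} states the setting and the results and reviews earlier work. Section~\ref{sec:alg} describes the algorithm, and Section~\ref{sec:analysis} derives the results from four lemmas. The appendix proves those lemmas.

\section{Our setting and main results}\label{sec:setting}

\subsection{Our setting: average reward linear MDP with bounded span}

The state space $\cS$ is a measurable space, and there are $A$ actions. At each of $T$ steps, the agent sees a state $s$ and takes an action $a$. It receives a reward in $[0,1]$ with mean $r(s,a)$ and moves to a state drawn from $P(\cdot|s,a)$. It knows a feature map $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|_2\le1$.

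\begin{assumption}[Linear MDP \cite{JYWJ}]\label{as:lin}
There are an unknown vector $\theta$ and an unknown $\mathbb R^d$-valued measure $\mu$ with $r(s,a)=\phi(s,a)^\top\theta$ and $P(\cdot|s,a)=\phi(s,a)^\top\mu(\cdot)$. Moreover, $\|\theta\|_2\le\sqrt d$, and $w(f):=\int f\,d\mu$ satisfies $\|w(f)\|_2\le\sqrt d\,\|f\|_\infty$ for all bounded measurable $f$.
\end{assumption}

Let $\Phi$ be the set of all feature vectors. For $x\in\Phi$, write $r(x)=x^\top\theta$ and $Pf(x)=x^\top w(f)$. The Bellman operator is $[Lf](s)=\max_a(r+Pf)(\phi(s,a))$, and $\spn(f)=\sup f-\inf f$.

\begin{assumption}[Bounded span]\label{as:span}
There are a number $\rho^*$ and a measurable function $V^*$ with $\rho^*+V^*=LV^*$ and $\spn(V^*)\le H$. The agent knows $H\ge1$.
\end{assumption}

Then $\rho^*\in[0,1]$ is the optimal average reward. The regret $\Reg(T)$ is the sum of $\rho^*-r(s,a)$ over the $T$ steps. Assumption~\ref{as:span} is the one used in \cite{Wei,Hong,HT}. It holds for some $H$ in every finite weakly communicating MDP. Under the frequent state assumption of \cite{AA}, it holds with twice their parameter.

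\paragraph{Episodic setting as a special case.}
Consider an episodic linear MDP with horizon $H$, dimension $d$ and i.i.d.\ initial states. Appending the step index $k$ to the state gives an instance of our setting in dimension $dH$. If $V_k^*$ is its optimal value at step $k$, then $V_k^*(s)-(H-k+1)\rho^*$ is a bias of span at most $H$.

\paragraph{Conventions.}
Memory is counted in real numbers and stored transitions. Time is counted in arithmetic operations and feature evaluations, and an eigenvalue computation on a $d\times d$ symmetric matrix costs $O(d^3)$. The notation $\tO$ hides powers of $\log(2dHT/\delta)$. We write $\|x\|_\Omega=\sqrt{x^\top\Omega x}$ and $y_+=\max\{y,0\}$.

\subsection{Main results}

\begin{theorem}[Optimal regret]\label{thm:opt}
Under Assumptions~\ref{as:lin} and~\ref{as:span}, there is an algorithm for which, with probability at least $1-\delta$,
\[
\Reg(T)=\tO\big(d\sqrt{HT}+d^{10}H^4\big).
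\]
On the same event, it stores $\tO(d^8H)$ numbers and $\tO(d^9H^4)$ transitions, and it takes time $\tO(A\cdot\mathrm{poly}(d,H))$ per step.
\end{theorem}

The stored transitions serve only to compute the cap. Without them we lose a factor $\sqrt d$.

\begin{theorem}[No stored transitions]\label{thm:free}
Under the same assumptions, there is an algorithm that stores no past transition and for which, with probability at least $1-\delta$,
\[
\Reg(T)=\tO\big(d^{3/2}\sqrt{HT}+d^4H\big).
\]
It stores $\tO(d^7H)$ numbers. With another choice of one parameter, it stores $\tO(d^5)$ numbers and has regret $\tO(d^2H\sqrt T)$. In both cases, the time per step is $\tO(A)$ times the memory bound.
\end{theorem}

The leading term of Theorem~\ref{thm:opt} cannot be improved beyond logarithms, even with unlimited memory. Wu, Zhou and Gu \cite{Wu} prove that every algorithm has expected regret $\Omega(k\sqrt{HT})$, for large $T$, on some MDP of the following form. The states are $0$ and $1$, the reward equals the state, and the actions are $a\in\{\pm1\}^k$. The transitions are $P(1|0,a)=1/H+a^\top\vartheta$ and $P(0|1,a)=1/H$, where the entries of $\vartheta$ are small and of equal magnitude. For $k\ge2$, these MDPs satisfy our assumptions with $d=k+2$: take $\phi(0,a)=(a/\sqrt{2k},1/\sqrt2,0)$ and $\phi(1,a)=(0,0,1)$.

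\subsection{Comparison to related work}

Table~\ref{tab} lists the closest results. Wei et al.\ \cite{Wei} obtained $\sqrt T$ regret in two ways. Their algorithm FOPO has no known efficient implementation. Their algorithm MDP-EXP2 needs a mixing time $t_{\rm mix}$ and a feature excitation level $\sigma$ that hold for all policies. Hong et al.\ \cite{Hong} matched FOPO in polynomial time, and Hong and Tewari \cite{HT} made the running time independent of the number of states.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Algorithm & Regret (leading term) & Stored transitions & Extra assumptions\\
\hline
FOPO \cite{Wei} & $d^{3/2}H\sqrt T$ & $T$ & none\\
OLSVI.FH \cite{Wei} & $\sqrt H(dT)^{3/4}$ & $T$ & none\\
MDP-EXP2 \cite{Wei} & $\sigma^{-1}\sqrt{t_{\rm mix}^3T}$ & one batch & mixing, excitation\\
Clipped value iteration \cite{Hong,HT} & $d^{3/2}H\sqrt T$ & $T$ & none\\
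\textbf{Theorem~\ref{thm:free}} & $d^{3/2}\sqrt{HT}$ & none & none\\
\textbf{Theorem~\ref{thm:opt}} & $d\sqrt{HT}$ & $d^9H^4$ & none\\
\hline
Lower bound \cite{Wu} & $d\sqrt{HT}$ & & \\
\hline
\end{tabular}
\caption{Results for average reward linear MDPs, without logarithmic factors.}\label{tab}
\end{table}

In episodic linear MDPs, the minimax rate is attained by an algorithm that stores its data \cite{He23}, and Zanette and Wainwright \cite{ZW} gave a Q-learning algorithm with $\sqrt T$ regret that does not. An episodic problem needs only $H$ successive Bellman backups. Under Assumption~\ref{as:span}, value iteration may need on the order of $\sqrt T$ of them to reach accuracy $1/\sqrt T$, so we cannot keep one regression per backup.

For tabular average reward MDPs, see \cite{ZX,AA} for model-free regret, \cite{ZZC} for model-based regret, and \cite{ZC} for model-free learning with a simulator. Our memory bounds are aimed at large state spaces. With $d=SA$, they exceed the size of a tabular model.

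We use several known ideas.
\begin{itemize}[nosep]
\item Reference functions that are frozen once accurate come from \cite{ZZJ,Li}. We learn ours by explicit exploration \cite{KS}, using the uncertainty values of \cite{Wang} and the covering argument of \cite{JYWJ}.
\item Estimating increments of a monotone value iteration appears in \cite{JKSW}. Total variance bounds for differences of value functions appear in \cite{ZX}. Learning against a target gain is studied in \cite{HO}.
\item Our estimator adapts the layered weighted regression of \cite{Zhao}. It handles stale targets as \cite{He22} handles corruptions, and it uses determinant doubling \cite{APS}.
\item Dyadic sums \cite{DNPR}, merging of blocks \cite{BS} and pruning by suffix covariances \cite{Brav} are standard for data streams. Lemma~\ref{lem:mono}(b) uses barycentric spanners \cite{AK}.
\end{itemize}

\section{Algorithm design}\label{sec:alg}

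\subsection{Algorithm design overview}

The algorithm makes a sequence of \emph{runs}, each with a guess $\rho\in[0,1]$ of $\rho^*$. A run starts from a cap $h\ge V^*$ and approximately performs the update
\[
V\leftarrow\min\{V,\ LV-\rho\}.
\]
If $\rho\le\rho^*$, then $V$ stays above $V^*$, so the deficit $U=h-V$ increases but remains $O(H)$. A larger deficit refutes the guess. Until that happens, acting greedily earns about $\rho$ per step, provided that $PU$ is estimated well along the trajectory.

Without stored data, $Pf$ can be estimated only from transitions that arrive after $f$ is known. We therefore write $U$ as a sum of logarithmically many increments, one for each level of a binary tree, and estimate each increment from the data that follow it. The tree is built over a \emph{clock} that bounds the accumulated change in $U$. The range of each increment is then known in advance, which lets us set its penalty in advance.

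Every update in a run is an incremental least squares step on the current transition. This is the sense in which the method is a form of Q-learning.

\subsection{Algorithm details}

The inputs are $T,H,\delta$, an accuracy $\eps\in(0,1]$ for the cap, and a threshold $\kappa\in(0,\infty]$. With a reference function, we put $m=\lceil H/\eps\rceil$. Without one, we put $\eps=1$ and $m=0$. For a large absolute constant $c$, let
\[
\iota=c\ln(2dHT/\delta),\qquad D=\lceil d\log_2(1+T^2)\rceil,\qquad J=\lfloor\log_4T\rfloor,\qquad K=(J+3)D.
\]
Let $\ell^*$ be the least positive integer with $2^{\ell^*}>16dHK\ell^*T$. Define
\[
W_\ell=2^\ell/T,\qquad R_\ell=\min\{W_\ell,3H\},\qquad W=W_{\ell^*}=\tO(d^2H),
\]
\begin{equation}\label{eq:B}
B=\Big\lceil d\sqrt{\big(1+d\eps+d^2\min\{\kappa,H\}\big)HT}+d^4H+d^4m^4/\eps^2\Big\rceil.
\end{equation}

\paragraph{Pieces.}
A \emph{piece} is a pair $(\hat w,\Omega)$ with $\Omega\succeq0$. It represents the function $\psi(x)=(x^\top\hat w-\|x\|_\Omega)_+$. Its \emph{size} is $\nu=\sqrt{(\lambda_{\max}(\hat w\hat w^\top-\Omega))_+}$. For $\|x\|_2\le1$ we have $(x^\top\hat w)^2\le\|x\|_\Omega^2+\nu^2$, and hence $\psi(x)\le\nu$.

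The piece is \emph{sound for $w$} if $|x^\top(\hat w-w)|\le\frac12\|x\|_\Omega$ for all $x\in\mathbb R^d$. In that case,
\begin{equation}\label{eq:piece}
\big(x^\top w-\tfrac32\|x\|_\Omega\big)_+\le\psi(x)\le(x^\top w)_+\qquad\text{and}\qquad\nu\le2\|w\|_2 .
\end{equation}
The last bound follows from $(x^\top\hat w)^2\le2(x^\top w)^2+\frac12\|x\|_\Omega^2$.

\paragraph{Estimators.}
An estimator of range $R$ receives triples $(x_i,y_i,z_i)$. Here $y_i\in[0,R]$ is a response, and $z_i\in[0,R]$ is a guess of $y_i$ that is known beforehand. It also receives a nondecreasing allowance $C_i\ge0$ for bias. For each layer $j=0,\dots,J$, it maintains
\[
\Lambda_{j,n}=\frac{\Id}{dT}+\sum_{i\le n}\omega_{j,i}^2x_ix_i^\top,\qquad
\hat w_{j,n}=\Lambda_{j,n}^{-1}\sum_{i\le n}\omega_{j,i}^2x_iy_i,\qquad
\omega_{j,i}=\min\Big\{1,\frac{2^{-j}}{\|x_i\|_{\Lambda_{j,i-1}^{-1}}}\Big\}.
\]
Let $\cV_n=\sum_{i\le n}(y_i-z_i)^2$ and $\Gamma_n=30(\sqrt{\iota\cV_n}+R\iota+C_n)$. Layer $j$ \emph{publishes} the piece $(\hat w_{j,n},\,4^{-j}\Gamma_n^2\Lambda_{j,n}^{-1})$ whenever its determinant has more than doubled since its last publication, or since the start. The output $\Psi$ of the estimator is the maximum of $0$ and all published pieces. We write $\nu(\Psi)$ for the largest size of these pieces, or $0$ if there are none.

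\paragraph{The reference function.}
All runs share a growing set $\cK$ of \emph{settled} states and a cap $h:\cS\to[0,m]$. Without a reference, $\cK=\cS$ and $h=\bar v=0$. With a reference, $h$ approximates
\[
\bar v=\overline L0=\frac1m\sum_{k=1}^mL^k0
\]
on $\cK$, and it is learned from a buffer of transitions as follows.

A \emph{rebuild} uses the current buffer $(x_i,r_i,s_i')$ and the matrix $\Lambda=\Id+\sum_ix_ix_i^\top$ to form
\[
\hat r(x)=x^\top\Lambda^{-1}\sum_ix_ir_i,\qquad
\hat Pf(x)=x^\top\Lambda^{-1}\sum_ix_if(s_i'),\qquad
b(x)=cd\sqrt\iota\,\|x\|_{\Lambda^{-1}}.
\]
Starting from $\hat v_0=u_0=0$, it computes and stores the parameters of the following functions for $k=1,\dots,m$:
\[
\hat v_k(s)=\clip_{[0,m]}\max_a(\hat r+\hat P\hat v_{k-1})(\phi(s,a)),\qquad
u_k(s)=\clip_{[0,1]}\max_a(2b+\hat Pu_{k-1})(\phi(s,a)).
\]
A state $s$ joins $\cK$ at the first rebuild with $\max_ku_k(s)\le\eps/m$. From then on, $h(s)$ is frozen at that rebuild's value of $\frac1m\sum_k\hat v_k(s)$. Outside $\cK$, we set $h=m$. Thus $h$ never increases.

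At an unsettled state $s$, the agent makes an \emph{excursion}. Using the latest rebuild, it picks $k$ with $u_k(s)>\eps/m$. It then plays for $k$ steps the maximizing actions in the definitions of $u_k,\dots,u_1$. These are the only transitions that enter the buffer. There is one rebuild at the start. There is another after each excursion that leaves the determinant of the buffer's matrix more than twice its value at the last rebuild.

\paragraph{The tree.}
The steps of a run outside excursions are its \emph{rounds} $t=1,2,\dots$. In round $t$, the state is $s_t$, the action is $a_t$, the reward is $r_t$ and the next state is $s_t'$. Put $x_t=\phi(s_t,a_t)$. For the objects that the algorithm maintains, a subscript $t$ denotes the value at the start of round $t$.

The clock starts at $\tau_1=0$ and never decreases. A \emph{node} of level $\ell\in\{0,\dots,\ell^*\}$ is a nonempty set of the form $\{t:\lfloor\tau_t/W_\ell\rfloor=k\}$. It is \emph{open} while it contains the current round, and \emph{closed} afterwards. A node $I$ of level $\ell\ge1$ has a first child $I'$ and may acquire a second child $I''$. Write $\first(I)$ for its first round and $\last(I)$ for its latest round so far. Define
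\[
f_I=\clip_{[0,R_\ell]}\big(U_{\last(I)}-U_{\first(I)}\big),\qquad
g_I=\clip_{[0,R_\ell]}\big(U_{\first(I'')}-U_{\first(I)}\big),
\]
where $U_t$ is given in \eqref{eq:Q} below. When $I''$ opens, an estimator $\Psi_I$ of range $R_\ell$ is created to estimate $Pg_I$.

A node of level $\ell\ge1$ is \emph{small} if $W_\ell\le\kappa$. A small node keeps $\Sigma_I=\Id+\sum_{t\in I}x_tx_t^\top$, summed over the rounds already played. It also keeps a copy $\tilde\Sigma_I$, which is \emph{refreshed} to $\Sigma_I$ whenever $\det\Sigma_I>2\det\tilde\Sigma_I$. Its \emph{penalty} is
\[
p_I(x)=9\sqrt{d\iota}\,R_\ell\,\|x\|_{\tilde\Sigma_I^{-1}}.
\]
Other nodes have $p_I=0$. Each node carries a lower estimate $F_I$ of $Pf_I$. At level $0$ we set $F_I=0$. At higher levels,
\begin{equation}\label{eq:F}
F_I=\big(\max\{F_{I'},\ \Psi_I+F_{I''}\}-p_I\big)_+ ,
\end{equation}
where the second entry is omitted if there is no second child. Likewise, $\nu_I=0$ at level $0$, and $\nu_I=\max\{\nu_{I'},\nu(\Psi_I)+\nu_{I''}\}$ at higher levels.

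When a small node closes, it starts \emph{waiting}. It then runs a ridge regression on the later rounds:
\[
\Lambda_I=\Id+\sum_{t>\last(I)}x_tx_t^\top,\qquad \hat w_I=\Lambda_I^{-1}\sum_{t>\last(I)}x_tf_I(s_t').
\]
Once $\Sigma_I\preceq2\Lambda_I$, the node is \emph{replaced}. Then $F_I$ becomes the piece $(\hat w_I,16d\iota R_\ell^2\Lambda_I^{-1})$ and $\nu_I$ becomes its size. Everything else held by $I$ and its descendants is deleted.

An \emph{event at $I$} is a publication by $\Psi_I$, a refresh of $\tilde\Sigma_I$, or the replacement of $I$. Events are processed one at a time.

\paragraph{Values.}
Let $F$ be the function at the root. One more estimator $\Psi_0$, of range $m+1$, estimates $m+1-r-Ph$. Define
\begin{equation}\label{eq:Q}
Q=m+1-\rho-\Psi_0-F,\qquad
U(s)=\mathbf 1\{s\in\cK\}\clip_{[0,3H]}\Big(h(s)-\max_aQ(\phi(s,a))\Big),\qquad V=h-U.
\end{equation}
Note that $U_1=0$. A \emph{snapshot} of $U_t$ is a copy of the pieces and penalty matrices in their tree, together with the number of rebuilds so far. It suffices to evaluate $U_t$, and it contains no other snapshot. Open and waiting nodes keep the snapshots that define $f_I$ and $g_I$.

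Round $t$ is an \emph{interruption} if $s_t'\notin\cK_t$. Let $N_t$ count the interruptions among rounds $1,\dots,t$. Algorithm~\ref{alg} describes one run.

\begin{algorithm}[h]
\caption{A run with target $\rho$ and at most $n$ rounds, started at a settled state}\label{alg}
Set $\tau_1=0$, open one node at each level, and create $\Psi_0$. For $t=1,\dots,n$:
\begin{enumerate}[nosep]
\item If $\max_aQ_t(\phi(s_t,a))<h_t(s_t)-3H$, stop and \emph{reject} $\rho$.
\item Take a snapshot of $U_t$. Play $a_t\in\arg\max_aQ_t(\phi(s_t,a))$, and observe $r_t$ and $s_t'$.
\item Give $\Psi_0$ the triple $(x_t,\ m+1-r_t-h_t(s_t'),\ m-h_t(s_t))$ and the allowance $2m(N_t+\iota)$.
\item For each open $I$ with a second child, give $\Psi_I$ the triple $(x_t,g_I(s_t'),g_I(s_t))$ and the allowance $0$.
\item Update $\Sigma_I$ and $\tilde\Sigma_I$ at the open small nodes. Update the regressions at the waiting nodes, and replace those that are ready.
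\item Make excursions until the current state is settled. Call that state $s_{t+1}$.
\item Obtain $\tau_{t+1}$ from $\tau_t$ as follows. Add $3H$ for each publication by $\Psi_0$ and each rebuild in steps 3--6. For each event at a node $I$, add the value of $\nu_I$ just after that event.
\item Close and open nodes according to $\tau_{t+1}$.
\end{enumerate}
\end{algorithm}

Step 8 does not change $Q$, because new nodes and new estimators start at zero. If the clock ever reaches $W$, the agent plays arbitrarily from then on. We will show that with high probability this does not happen.

\paragraph{The search over targets.}
The agent first makes excursions until its state is settled, and sets $\bar\rho=\Delta=1$. It then repeats the following until $T$ steps have passed.
\begin{enumerate}[nosep]
\item Call Algorithm~\ref{alg} with $\rho=(\bar\rho-\Delta)_+$ and $n=B/\Delta$.
\item If $\rho$ is rejected, set $\bar\rho\leftarrow\rho$ and double $\Delta$. Otherwise, halve $\Delta$.
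\end{enumerate}

\section{Regret analysis}\label{sec:analysis}

We prove the following statement for the three parameter choices listed after it.

\begin{theorem}\label{thm:gen}
With probability at least $1-\delta$, we have $\Reg(T)=\tO(B)$, and the algorithm stores $\tO(d^5+d^6H/\kappa+d^2m)$ numbers and $\tO(d^3m^4/\eps^2)$ transitions.
\end{theorem}

Theorem~\ref{thm:opt} uses a reference with $\eps=1/d$ and $\kappa=1/d^2$. Theorem~\ref{thm:free} uses no reference, with $\kappa=1/d$ or $\kappa=\infty$. In the last case, the term $d^4H$ can be dropped because $\Reg(T)\le T$. The running times are given by Lemma~\ref{lem:memory}.

The next four lemmas hold on a single \emph{good event} of probability at least $1-\delta$, defined in Appendix~\ref{app:event}. We write $P_tf=Pf(x_t)$.

\begin{lemma}[Reference]\label{lem:ref}
\begin{enumerate}[label=(\alph*),nosep]
\item We have $0\le\bar v\le m$, \ $L\bar v\le\bar v+\rho^*+\eps$, and $\spn(\bar v-V^*)\le H$.
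\item At all times, $|h-\bar v|\le\eps$ on $\cK$.
\item There are at most $D$ rebuilds after the first. The total numbers of excursions and of interruptions are at most $N=\tO(d^3m^3/\eps^2)$.
\end{enumerate}
\end{lemma}

By \eqref{eq:B} and part (c),
\begin{equation}\label{eq:small}
d(m+H)(N+1)+d^2W=\tO(B).
\end{equation}

The second lemma says that replacing subtrees preserves both monotonicity and optimism.

\begin{lemma}[Optimism]\label{lem:opt}
In every run and every round $t$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\tau_{t+1}<W$ and $0\le U_{t+1}-U_t\le\tau_{t+1}-\tau_t$;
\item $Q_t\ge r-\rho+PV_t$ on $\Phi$;
\item if $\rho\le\rho^*$, then $\rho$ is not rejected.
\end{enumerate}
\end{lemma}

Let $e_t=Q_t(x_t)-(r(x_t)-\rho+P_tV_t)$, which is nonnegative by part (b).

\begin{lemma}[Upper bound]\label{lem:upper}
If a run plays $n$ rounds and $n(\rho^*-\rho)\le B$, then
\[
\sum_{t\le n}e_t=\tO(B)\qquad\text{and}\qquad\sum_{t\le n}\big(V_t(s_t')-V_t(s_t)\big)^2=\tO(B^2).
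\]
\end{lemma}

\begin{lemma}[Memory]\label{lem:memory}
The storage bounds of Theorem~\ref{thm:gen} hold. Apart from rebuilds, the time per step is $\tO(A)$ times the bound on the number of stored numbers. A rebuild takes time $\tO(A\cdot\mathrm{poly}(d,m,1/\eps))$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
\emph{One run.} Consider a run as in Lemma~\ref{lem:upper}. In each round that is played, the rejection test gives $V_t(s_t)\le Q_t(x_t)$. Hence
\[
\sum_{t\le n}(\rho-r(x_t))\le\sum_{t\le n}e_t+\sum_{t\le n}\big(P_tV_t-V_t(s_t')\big)+\sum_{t\le n}\big(V_t(s_t')-V_t(s_t)\big).
\]
The first sum is $\tO(B)$ by Lemma~\ref{lem:upper}. For the second, apply Lemma~\ref{lem:mart}(b) with $y_t=m-V_t(s_t')$, $z_t=m-V_t(s_t)$ and range $m+3H$. By Lemma~\ref{lem:upper} and \eqref{eq:small}, it is also $\tO(B)$.

The third sum telescopes. If round $t$ is not an interruption, then $s_{t+1}=s_t'$ and $h_{t+1}=h_t$, so $V_t(s_t')-V_{t+1}(s_{t+1})\le\tau_{t+1}-\tau_t$. Otherwise, this difference is at most $m+3H$. So the third sum is at most $W+(N+1)(m+3H)$. Altogether, there is a deterministic $B'=\tO(B)$ with
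\begin{equation}\label{eq:run}
\sum_{t\le n}(\rho-r(x_t))\le B'.
\end{equation}

\emph{All runs.} By Lemma~\ref{lem:opt}(c), we always have $\bar\rho\ge\rho^*$, and the target $0$ is never rejected. So $\Delta=2^{-k}$ for an integer $k\ge0$, and a rejection lowers $\bar\rho$ by exactly $\Delta$. A run with $n$ rounds satisfies
\[
n(\rho^*-\rho)\le n\Delta-n(\bar\rho-\rho^*)\le B-n(\bar\rho-\rho^*).
\]
Thus \eqref{eq:run} applies, and the regret of these rounds is at most $B+B'-n(\bar\rho-\rho^*)$.

Call a run \emph{complete} if it plays all $B/\Delta$ rounds. Let $M_k$ be the number of complete runs with $\Delta=2^{-k}$. It is zero for $k>\log_2T$. Since $\Delta\le1$, there are no more rejected runs than complete ones. So there are at most $1+2\sum_kM_k$ runs.

Between two complete runs with the same $k$, a rejection lowers $\bar\rho$ by $2^{-k-1}$. The $j$-th last of these runs therefore has $n(\bar\rho-\rho^*)\ge(j-1)B/2$. The regret of all rounds is at most
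\[
B+B'+\sum_{0\le k\le\log_2T}\Big(2(B+B')M_k-\frac B4M_k(M_k-1)\Big).
\]
Maximizing over $M_k$ bounds each summand by $O((B+B')^2/B)=\tO(B)$. The excursions add at most $mN=\tO(B)$.
\end{proof}

\section{Conclusion}

We showed that the minimax regret rate for average reward linear MDPs can be attained with memory and time per step that are polylogarithmic in $T$, and with no mixing or exploration assumption. The polynomial factors in our bounds are large. In particular, the leading term of Theorem~\ref{thm:opt} dominates only for $T\ge d^{18}H^7$. It remains open whether $\tO(d^2)$ memory suffices, and whether the optimal dependence on $d$ can be reached without storing any transition.

\appendix

\section{Preliminaries}

\subsection{The good event}\label{app:event}

We apply the martingale bounds of Lemma~\ref{lem:mart} once for each layer of each estimator, once for each node, twice for each run, and twice for the whole interaction. We apply Lemma~\ref{lem:ridge}(b) to each waiting node and to the buffer.

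Each estimator, node, run or waiting regression is identified by its type, its level and the step at which it starts. So there are $O(T\ell^*(J+1))$ applications. In each one, the function evaluated at a next state is determined before that state is drawn. The buffer is the exception, and it is handled by a net below. The required ranges hold surely, because of clipping. For large $c$, a union bound shows that all these inequalities hold with probability at least $1-\delta$. This is the good event.

\subsection{The reference function: Proof of Lemma~\ref{lem:ref}}

Without a reference, the lemma is immediate with $N=0$. So assume $m\ge1$, and put $v_k=L^k0$.

\emph{(a)} We have $0\le v_k\le k$. Applying $L^k$ to $V^*-\sup V^*\le0\le V^*-\inf V^*$ gives
\[
k\rho^*+V^*-\sup V^*\le v_k\le k\rho^*+V^*-\inf V^*.
\]
Hence $\spn(\bar v-V^*)\le H$ and $\sup v_m\le m\rho^*+H$. Since $L$ is convex and $v_{m+1}\le v_1+\sup v_m$,
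\[
L\bar v\le\frac1m\sum_{k=1}^mv_{k+1}=\bar v+\frac{v_{m+1}-v_1}m\le\bar v+\rho^*+\eps.
\]

\emph{(b)} Put $\beta=cd\sqrt\iota$. All the functions $u_k$ and $\hat v_k/m$ have the form
\[
s\mapsto\clip_{[0,1]}\max_a\big(\phi(s,a)^\top w+\|\phi(s,a)\|_\Omega\big),\qquad\|w\|_2\le2T,\quad0\preceq\Omega\preceq4\beta^2\Id.
\]
Cover $w$ to accuracy $1/(2T)$, and cover $\Omega$ to accuracy $1/(2T)^2$ in operator norm. This gives a $1/T$-net of the class in the supremum norm, whose size has logarithm $O(d^2\ln(2dT\beta))$.

Let $\xi_i(f)=f(s_i')-Pf(x_i)$. Then
\[
|(\hat P-P)f(x)|\le\|x\|_{\Lambda^{-1}}\Big(\Big\|\sum_ix_i\xi_i(f)\Big\|_{\Lambda^{-1}}+\|w(f)\|_2\Big).
\]
Passing to the net changes the middle norm by at most $2$. Apply Lemma~\ref{lem:ridge}(b) to every member of the net, with $z$ equal to $\iota$ plus the logarithm of the net's size, and also to the rewards. For large $c$, we get $|(\hat P-P)f|\le b/2$ on the class and $|\hat r-r|\le b/2$. So at every rebuild,
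\begin{equation}\label{eq:buffer}
|(\hat P-P)u_k|\le b,\qquad|\hat r-r+(\hat P-P)\hat v_k|\le mb.
\end{equation}

Suppose that $|\hat v_{k-1}-v_{k-1}|\le mu_{k-1}$, which is true for $k=1$. Then \eqref{eq:buffer} gives
\[
|\hat v_k(s)-v_k(s)|\le m\min\big\{1,\max_a(b+Pu_{k-1})(\phi(s,a))\big\}\le mu_k(s).
\]
This proves $|\hat v_k-v_k|\le mu_k$ for all $k\le m$, and (b) follows.

\emph{(c)} The bound on rebuilds follows from Lemma~\ref{lem:ridge}(a). For the maximizing feature $x$ in the definition of $u_k(s)$, inequality \eqref{eq:buffer} gives
\[
u_k(s)\le\min\{1,3b(x)\}+Pu_{k-1}(x).
\]
For an excursion, let $y\in[0,m]$ be the sum of $\min\{1,3b\}$ over its steps. If the horizon cuts it short, complete it fictitiously. Iterating the last display shows that $y$ has conditional mean more than $\eps/m$.

Suppose that $n$ excursions finish within the horizon. At most $D$ of them end in a rebuild. During the others, the buffer's matrix is at most twice the matrix in $b$. So Lemma~\ref{lem:ridge}(a) bounds the sum of the $y$'s by $mD+3\beta\sqrt{2nmD}$. By Lemma~\ref{lem:mart}(a),
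\[
n\eps/m\le2mD+6\beta\sqrt{2nmD}+2m\iota.
\]
Thus $n=\tO(d^3m^3/\eps^2)$. Every interruption except possibly the last is followed by a finished excursion, so we may take $N$ to be this bound plus one. \qed

\section{Missing proofs from Section~\ref{sec:analysis}}

Fix a run. Let $q_t=P(\cS\setminus\cK_t\,|\,s_t,a_t)$. By Lemma~\ref{lem:mart}(a),
\begin{equation}\label{eq:q}
\sum_{i\le t}q_i\le2(N_t+\iota).
\end{equation}
We first check that all three kinds of pieces are sound.

\begin{enumerate}[label=(S\arabic*)]
\item Let $w_t=w(m+1-h_t)-\theta$. Then $\|w_t\|_2\le2\sqrt d(m+1)$, and $x_t^\top w_t$ is the mean response given to $\Psi_0$ in round $t$. For $i\le t$, the function $h_i-h_t$ lies in $[0,m]$ and vanishes on $\cK_i$. Hence, for $n\le t$,
\[
\sum_{i\le n}|x_i^\top(w_t-w_i)|\le m\sum_{i\le n}q_i\le2m(N_n+\iota).
\]
By Lemma~\ref{lem:est}(a), every piece that $\Psi_0$ publishes by the end of round $t$ is sound for $w_t$.
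\item By the same lemma, every piece of $\Psi_I$ is sound for $w(g_I)$.
\item For a waiting node of level $\ell$, Lemma~\ref{lem:ridge}(b) gives
\[
\|\hat w_I-w(f_I)\|_{\Lambda_I}\le\tfrac12R_\ell\sqrt{3d\iota}+R_\ell\sqrt d\le2R_\ell\sqrt{d\iota}.
\]
So the piece that replaces $I$ is sound for $w(f_I)$.
\end{enumerate}

\subsection{Optimism: Proof of Lemma~\ref{lem:opt}}

\emph{(a)} We use induction on $t$. Assume the claim for all earlier rounds. Clock values within a node of level $\ell$ differ by less than $W_\ell$. So the clipping in $f_I$ and $g_I$ has been inactive up to and including round $t$. In particular, $f_{I'}\le f_I$ and $g_I+f_{I''}=f_I$. Define
\[
\mass(I)=\sum_{\first(I)\le i<\last(I)}\|w(U_{i+1}-U_i)\|_2 .
\]
Then $\mass(I')$, $\|w(g_I)\|_2+\mass(I'')$ and $\|w(f_I)\|_2$ are all at most $\mass(I)$.

Use \eqref{eq:piece}, \eqref{eq:F}, (S2) and (S3), and induct on the level. At every moment of round $t$, every stored node satisfies
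\begin{equation}\label{eq:inv}
0\le F_I\le Pf_I\quad\text{and}\quad F_I\le\nu_I\le2\mass(I)\qquad\text{on }\Phi.
\end{equation}
For a small node that has not been replaced, the same argument gives the stronger bound
\begin{equation}\label{eq:slack}
F_I\le(Pf_I-p_I)_+ .
\end{equation}

We claim that no event at $I$ decreases $F_I$ on $\Phi$. A publication can only increase $\Psi_I$, and a refresh can only decrease $p_I$. At a replacement, $\tilde\Sigma_I\preceq\Sigma_I\preceq2\Lambda_I$. So the matrix $\Omega$ of the new piece satisfies
\[
\tfrac32\|x\|_\Omega=6\sqrt{d\iota}\,R_\ell\|x\|_{\Lambda_I^{-1}}\le6\sqrt2\sqrt{d\iota}\,R_\ell\|x\|_{\tilde\Sigma_I^{-1}}\le p_I(x).
\]
By \eqref{eq:piece}, the new $F_I$ is at least $(Pf_I-p_I)_+$. By \eqref{eq:slack}, it is at least the old $F_I$. This proves the claim.

By \eqref{eq:inv}, an event increases $F_I$ by at most the new value of $\nu_I$. Formula \eqref{eq:F} is nondecreasing and $1$-Lipschitz in each child. So the event increases $F$ by an amount between $0$ and $\nu_I$.

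Now $\Psi_0$ also only increases, $\cK$ only grows, and $h$ is frozen on $\cK$. Therefore $U_{t+1}\ge U_t$. If there was a rebuild or a publication by $\Psi_0$, then $U_{t+1}-U_t\le3H\le\tau_{t+1}-\tau_t$. Otherwise, only $F$ has changed, and by at most $\tau_{t+1}-\tau_t$.

It remains to bound the clock. By Lemma~\ref{lem:ridge}(a), a node has at most $(J+1)D+D+1\le K$ events. There are also at most $K$ publications by $\Psi_0$ and at most $K$ rebuilds. By Lemma~\ref{lem:mono}(a), the masses at one level sum to at most $4dH$. Hence
\[
\tau_{t+1}\le6HK+\ell^*K\cdot8dH<W.
\]

\emph{(b)} The claim is clear for $t=1$. By (S1) and \eqref{eq:inv} at the root, $Q_{t+1}\ge r-\rho+Ph_t-PU_t$. Since $V_{t+1}\le V_t$, we get
\begin{equation}\label{eq:backup}
Q_{t+1}\ge r-\rho+PV_t\ge r-\rho+PV_{t+1}.
\end{equation}

\emph{(c)} By Lemma~\ref{lem:ref}(a), we may shift $V^*$ so that $\eps\le\bar v-V^*\le H+\eps$. Then $h_t\ge V^*$ everywhere, and $h_t-V^*\le H+2\eps\le3H$ on $\cK_t$. Round $1$ does not reject, and $V_1=h_1\ge V^*$.

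Suppose that $V_t\ge V^*$ and $\rho\le\rho^*$. Then \eqref{eq:backup} gives $\max_aQ_{t+1}(\phi(s,a))\ge V^*(s)$ for all $s$. So round $t+1$ does not reject, and $V_{t+1}\ge V^*$. \qed

\subsection{Upper bound on Q-values: Proof of Lemma~\ref{lem:upper}}

All sums are over the $n$ rounds that are played. Put $E=\sum_te_t$.

If the open child of $I$ is $I'$, then $f_I=f_{I'}$. If it is $I''$, then $f_I=g_I+f_{I''}$. At level $0$, we have $Pf_I\le1/T$. Expanding \eqref{eq:F} along the open nodes therefore gives
\begin{equation}\label{eq:E}
E\le1+\underbrace{\sum_t\big(x_t^\top w_t-\Psi_{0,t}(x_t)\big)}_{\text{Term 1}}
+\underbrace{\sum_I\sum_{t\in I}p_{I,t}(x_t)}_{\text{Term 2}}
+\underbrace{\sum_I\sum_{t\in I''}(Pg_I-\Psi_{I,t})(x_t)}_{\text{Term 3}}.
\end{equation}

\paragraph{Bounding Term 1.}
By Lemma~\ref{lem:ref}(a), $\spn(\bar v)\le2H$, and the expected increase of $\bar v$ in any step is at most $2$. Apply Lemma~\ref{lem:mart}(c) to all $T$ steps. Take $z_i$ and $y_i$ to be the values of $\bar v-\inf\bar v$ before and after step $i$. It follows that the squared increments of $\bar v$ sum to at most $16HT+520H^2\iota$.

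In a round that is not an interruption, $h_t$ is within $\eps$ of $\bar v$ at both $s_t$ and $s_t'$. Thus
\begin{equation}\label{eq:hvar}
\sum_t\big(h_t(s_t')-h_t(s_t)\big)^2=\tO(HT+H^2+m^2N).
\end{equation}
The quantity $\cV_n$ of $\Psi_0$ is at most $2T$ plus twice this sum. By Lemma~\ref{lem:est}(b) and \eqref{eq:small},
\[
\text{Term 1}=\tO\big(d\sqrt{HT}+d(m+H)(N+1)\big)=\tO(B).
\]

\paragraph{Bounding Term 2.}
At the start of each round, $\Sigma_I\preceq2\tilde\Sigma_I$. By Lemma~\ref{lem:ridge}(a), a small node of level $\ell$ contributes at most $9R_\ell\sqrt{2d\iota D|I|}$. This level has at most $W/W_\ell$ nodes, and they are disjoint. By Cauchy--Schwarz, it contributes
\[
\tO\big(dR_\ell\sqrt{TW/W_\ell}\big)=\tO\big(d\sqrt{\min\{\kappa,H\}WT}\big)=\tO(B).
\]
There are $\ell^*=\tO(1)$ levels to sum over.

\paragraph{Bounding Term 3.}
We first bound the drift of $U_t-U_u$, for $u\le t$. Let
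\[
\alpha_t=r(x_t)-\rho+P_th_t-h_t(s_t),\qquad\gamma_t=(\rho^*-\rho)_++mq_t .
\]
Lemma~\ref{lem:ref} gives $P_th_t\le P_t\bar v+\eps+mq_t$ and $h_t(s_t)\ge\bar v(s_t)-\eps$. Hence $\alpha_t\le3\eps+\gamma_t$.

Since round $t$ is played and $a_t$ is greedy,
\[
U_t(s_t)=\big(h_t(s_t)-Q_t(x_t)\big)_+=(P_tU_t-\alpha_t-e_t)_+\ge(P_tU_t-\alpha_t)_+-e_t .
\]
In the other direction, we have
\[
U_u(s_t)\le(P_tU_u-\alpha_t)_+ .
\]
This is trivial if $s_t\notin\cK_u$. Otherwise, it follows from $U_u(s_t)\le(h_u(s_t)-Q_u(x_t))_+$ and Lemma~\ref{lem:opt}(b), because $h_u(s_t)=h_t(s_t)$ and $h_u\ge h_t$. Subtracting, and using $p-(p-\alpha)_+=\min\{p,\alpha\}$, we obtain
\begin{align}
P_t(U_t-U_u)-(U_t-U_u)(s_t)&\le e_t+\min\{P_tU_t,\alpha_t\}-\min\{P_tU_u,\alpha_t\}\notag\\
&\le e_t+\gamma_t+\min\{P_tU_t,3\eps\}-\min\{P_tU_u,3\eps\}.\label{eq:drift}
\end{align}

For a node $I$, define
\[
\zeta_I=\sum_{\first(I)\le i<\last(I)}\ \sup_\Phi\big(\min\{PU_{i+1},3\eps\}-\min\{PU_i,3\eps\}\big).
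\]
For $u=\first(I)$ and $t\in I$, the right side of \eqref{eq:drift} is at most $e_t+\gamma_t+\zeta_I$. By Lemma~\ref{lem:mono}(b), the $\zeta_I$ at one level sum to $\tO(d\eps)$.

Let $I$ have level $\ell$, and let $u=\first(I)$. Apply Lemma~\ref{lem:mart}(c) to
\[
z_t=(U_t-U_u)(s_t),\qquad y_t=(U_t-U_u)(s_t'),\qquad t\in I.
\]
Formally, these are clipped to $[0,R_\ell]$, which has no effect on the good event. The difference $z_{t+1}-y_t$ is at most $3H$ at an interruption, and at most $\tau_{t+1}-\tau_t$ otherwise. Let $N_I$ count the interruptions in $I$. Then
\[
\cQ_I:=\sum_{t\in I}(y_t-z_t)^2\le12H|I|\zeta_I+130W_\ell\Big(\sum_{t\in I}(e_t+\gamma_t)+3HN_I+2W_\ell\iota\Big).
\]

By the hypothesis of the lemma and \eqref{eq:q}, $\sum_t\gamma_t\le B+2m(N+\iota)$. So by \eqref{eq:small}, the last bracket sums to at most $E+\tO(B)$ over one level. Cauchy--Schwarz now gives, at each level,
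\begin{equation}\label{eq:QI}
d\sum_I\sqrt{\cQ_I}=\tO\Big(d\sqrt{d\eps HT}+d\sqrt{W(E+B)}\Big)=\tO\big(B+\sqrt{BE}\big).
\end{equation}

For $t\in I''$, we have $g_I=(U_t-U_{\first(I)})-(U_t-U_{\first(I'')})$. So the final value $\cV$ of the estimator $\Psi_I$ satisfies $\sqrt{\cV}\le\sqrt{\cQ_I}+\sqrt{\cQ_{I''}}$. By Lemma~\ref{lem:est}(b), the node $I$ contributes $\tO(d(\sqrt{\cV}+R_\ell))$ to Term 3. The ranges at one level sum to at most $W$. Hence Term 3 is $\tO(B+\sqrt{BE})$.

\paragraph{Final bound.}
Substituting in \eqref{eq:E} gives $E=\tO(B+\sqrt{BE})$, and so $E=\tO(B)$. The second claim follows from $V_t=h_t-U_t$, together with \eqref{eq:hvar} and \eqref{eq:QI} at the root. \qed

\subsection{Memory and time: Proof of Lemma~\ref{lem:memory}}

Fix a level, and consider the nodes that are still waiting after step 5 of some round. Each has $\Sigma_I\not\preceq2\Lambda_I$. Since $\Lambda_I\succeq\Id$, this implies $\sum_{t\in I}x_tx_t^\top\not\preceq\Lambda_I$. Therefore
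\[
\det\Big(\Lambda_I+\sum_{t\in I}x_tx_t^\top\Big)>2\det\Lambda_I .
\]
Start from $\Id$ and add the matrices $x_tx_t^\top$ backwards in time. The determinant more than doubles across each waiting node, and these nodes are disjoint. By Lemma~\ref{lem:ridge}(a), there are at most $D$ of them. Step 8 adds at most one.

Every stored node other than the root has a parent that is open, waiting, or not small. There are at most $\ell^*$, $\ell^*(D+1)$ and $2W/\kappa$ such parents, respectively. So the tree has $\tO(d+W/\kappa)$ nodes. Apart from snapshots, each holds $O(Kd^2)=\tO(d^3)$ numbers.

Only open and waiting nodes hold snapshots, and each holds $O(1)$ of them. So there are $\tO(d)$ snapshots, and they take $\tO(d^4(d+W/\kappa))=\tO(d^5+d^6H/\kappa)$ numbers in total. The rebuilds take $O(D(md+d^2))$ numbers, and the buffer has at most $mN$ transitions.

A round evaluates each snapshot at two states, for all $A$ actions. It also performs $\tO(d)$ matrix operations of cost $O(d^3)$, and $\tO(d)$ recomputations of the numbers $\nu_I$. A rebuild takes $O(Amd^2)$ operations per stored transition, plus one matrix inversion. \qed

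\section{Supporting lemmas}

Below, $\Ex_i$ denotes conditional expectation given everything before the $i$-th response. This includes $x_i$ and $z_i$.

\begin{lemma}[Estimator]\label{lem:est}
On the good event, every estimator has the following properties.
\begin{enumerate}[label=(\alph*),nosep]
\item A piece published after $n$ samples is sound for every $w$ such that $\|w\|_2\le2\sqrt dR$ and $\sum_{i\le n}|\Ex_iy_i-x_i^\top w|\le C_n$.
\item Suppose that $\|w_i\|_2\le2\sqrt dR$, that $x_i^\top w_i\le R$, and that all pieces published before sample $i$ are sound for $w_i$. Let $\Psi_i$ be the output before sample $i$. Then $\sum_{i\le n}(x_i^\top w_i-\Psi_i(x_i))\le12K\Gamma_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix a layer $j$ and drop it from the notation. Put $\xi_i=y_i-\Ex_iy_i$ and $S_n=\sum_{i\le n}\omega_i^2x_i\xi_i$. Define $Z_n>0$ by
\[
Z_n^2=R^2+\sum_{i\le n}\xi_i^2+4^j\|S_n\|_{\Lambda_n^{-1}}^2 .
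\]
We have $\Lambda_n\succeq\Lambda_{n-1}$ and $\omega_n^2\|x_n\|_{\Lambda_{n-1}^{-1}}\le2^{-j}$. Expanding the square gives
\[
Z_n^2\le Z_{n-1}^2+2Z_{n-1}c_n\xi_n+2\xi_n^2,\qquad c_n=4^j\omega_n^2x_n^\top\Lambda_{n-1}^{-1}S_{n-1}/Z_{n-1}.
\]
Here $c_n$ is predictable and $|c_n|\le1$. By concavity of the square root, $Z_n\le Z_{n-1}+c_n\xi_n+\xi_n^2/Z_{n-1}$. Also $Z_{n-1}^2\ge\sum_{i\le n}\xi_i^2$. Summing, and applying Lemma~\ref{lem:mart}(b), we get
\[
Z_n\le R+\sum_{i\le n}c_i\xi_i+2\Big(\sum_{i\le n}\xi_i^2\Big)^{1/2}\le9\sqrt{\iota\cV_n}+13R\iota .
\]
Now
\[
\Lambda_n(\hat w_n-w)=S_n+\sum_{i\le n}\omega_i^2x_i(\Ex_iy_i-x_i^\top w)-\frac w{dT}.
\]
In the norm $\|\cdot\|_{\Lambda_n^{-1}}$, the three terms are at most $2^{-j}Z_n$, $2^{-j}C_n$ and $2R/\sqrt T\le2^{-j}\cdot2R$. So $\|\hat w_n-w\|_{\Lambda_n}\le2^{-j}\Gamma_n/2$, which gives soundness.

(b) Suppose that $\|x_i\|_{\Lambda_{j,i-1}^{-1}}\le2^{-j}$. If layer $j$ has published, then $\Lambda_{j,i-1}$ is at most twice its value at the last publication. By \eqref{eq:piece}, the $i$-th error is then at most $3\Gamma_n4^{-j}$. If layer $j$ has not published, then $\Lambda_{j,i-1}\preceq2\Id/(dT)$. The same bound then follows from $x_i^\top w_i\le\|x_i\|_2\|w_i\|_2$.

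Each sample with $\|x_i\|_{\Lambda_{j,i-1}^{-1}}>2^{-j}$ multiplies the determinant by $1+4^{-j}\ge2^{4^{-j}}$. So at most $4^jD$ errors exceed $3\Gamma_n4^{-j}$. All errors are at most $R\le3\Gamma_n$, and $4^J>T/4$. The sum of the errors is therefore at most
\[
\sum_{j=1}^J4^jD\cdot3\Gamma_n4^{1-j}+3\Gamma_n4^{-J}T\le12(JD+1)\Gamma_n\le12K\Gamma_n.\qedhere
\]
\end{proof}

\begin{lemma}[Monotone sequences]\label{lem:mono}
Let $0\le U_1\le\dots\le U_n\le3H$ be measurable functions, and let $\eta>0$. Then
\begin{enumerate}[label=(\alph*),nosep]
\item $\sum_{t<n}\|w(U_{t+1}-U_t)\|_2\le4dH$;
\item $\sum_{t<n}\sup_\Phi\big(\min\{PU_{t+1},\eta\}-\min\{PU_t,\eta\}\big)\le3\eta d\ln(1+3H/\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every signed sum $\sum_t\pm(U_{t+1}-U_t)$ is bounded in absolute value by $3H$. So for every vector $g$, Assumption~\ref{as:lin} gives
\[
\sum_{t<n}|g^\top w(U_{t+1}-U_t)|\le3H\sqrt d\,\|g\|_2 .
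\]
Averaging over a standard Gaussian $g$ bounds the sum in (a) by $3\sqrt{\pi/2}\,dH\le4dH$.

(b) The linear function $\chi_t(x)=x^\top w(\eta+U_t)$ equals $\eta+PU_t$ on $\Phi$. It takes values in $[\eta,\eta+3H]$ on the compact closure $\bar\Phi$. Let $k\le d$ be the dimension of the linear span of $\Phi$, and take determinants in that span. Put
\[
X_t=\max_{y_1,\dots,y_k\in\bar\Phi}\frac{|\det(y_1,\dots,y_k)|}{\prod_i\chi_t(y_i)}.
\]
Let $y_1,\dots,y_k$ attain $X_{t+1}$. By Cramer's rule, every $x\in\Phi$ satisfies $x/\chi_{t+1}(x)=\sum_ic_iy_i/\chi_{t+1}(y_i)$ with $|c_i|\le1$. Apply the linear function $\chi_{t+1}-\chi_t$, which is nonnegative on $\bar\Phi$. This gives
\[
1-\frac{\chi_t(x)}{\chi_{t+1}(x)}\le\sum_i\Big(1-\frac{\chi_t(y_i)}{\chi_{t+1}(y_i)}\Big)\le\sum_i\ln\frac{\chi_{t+1}(y_i)}{\chi_t(y_i)}\le\ln\frac{X_t}{X_{t+1}}.
\]

Suppose that the difference in (b) equals $z>0$ at $x$. Then $z\le\eta$, $\chi_t(x)\le2\eta$ and $\chi_{t+1}(x)\ge\chi_t(x)+z$. So the left side above is at least $z/(3\eta)$. Sum over $t$, and use $X_1/X_n\le(1+3H/\eta)^d$.
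\end{proof}

\section{Technical preliminaries}

\begin{lemma}[\cite{APS}]\label{lem:ridge}
Let $\|x_i\|_2\le1$ and $\Lambda_n=\lambda\Id+\sum_{i\le n}x_ix_i^\top$, where $n\le T$ and $\lambda\ge1/(dT)$.
\begin{enumerate}[label=(\alph*),nosep]
\item We have $\det\Lambda_n\le2^D\det\Lambda_0$. If $k\le n$ and $\det\Lambda_n\le2\det\Lambda_k$, then $\Lambda_n\preceq2\Lambda_k$. If $\lambda=1$, then $\sum_{i\le n}\|x_i\|_{\Lambda_{i-1}^{-1}}\le\sqrt{nD}$.
\item Let $\lambda=1$, let $x_i$ be predictable, and let $y_i\in[0,R]$ be adapted. With probability at least $1-e^{-z}$, for all $n$,
\[
\Big\|\sum_{i\le n}x_i(y_i-\Ex_iy_i)\Big\|_{\Lambda_n^{-1}}\le\frac R2\sqrt{d\ln(1+T)+2z}.
\]
\end{enumerate}
\end{lemma}

Part (b) follows from Theorem 1 of \cite{APS}. Part (a) collects the usual determinant facts. Its last claim uses $y\le\log_2(1+y)$ for $y\in[0,1]$.

\begin{lemma}[Martingale bounds]\label{lem:mart}
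Let $y_i\in[0,R]$ be adapted, and let $z_i\in[0,R]$ and $c_i\in[-1,1]$ be predictable. Put $\xi_i=y_i-\Ex_iy_i$ and $\cV_n=\sum_{i\le n}(y_i-z_i)^2$. With probability at least $1-O(\log(2T))e^{-\iota}$, for all $n\le T$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\sum_{i\le n}\Ex_iy_i\le2\sum_{i\le n}y_i+2R\iota$;
\item $\sum_{i\le n}\xi_i^2\le4\cV_n+5R^2\iota$ \ and \ $\sum_{i\le n}c_i\xi_i\le5\sqrt{\iota\cV_n}+7R\iota$;
\item $\cV_n\le4R\sum_{i\le n}(\Ex_iy_i-z_i)_++4R\sum_{i<n}(z_{i+1}-y_i)_++130R^2\iota$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $e^\iota$ with probability at most $e^{-\iota}$.

(a) On $[0,1]$, we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. The first inequality gives (a). The second gives the reverse bound $\sum_iy_i\le2\sum_i\Ex_iy_i+R\iota$.

(b) Let $Y=\sum_{i\le n}\Ex_i(y_i-z_i)^2$, so that $Y\ge\sum_{i\le n}\Ex_i\xi_i^2$. Apply (a) to $(y_i-z_i)^2$, and apply the reverse bound to $\xi_i^2$. This gives $Y\le2\cV_n+2R^2\iota$ and $\sum_i\xi_i^2\le2Y+R^2\iota$, which proves the first claim.

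Next, $e^y\le1+y+y^2$ on $[-1,1]$. So $\sum_ic_i\xi_i\le\lambda Y+\iota/\lambda$ for each $\lambda=2^{-k}/R$ with $0\le k\le\lceil\log_2T\rceil$. The best of these choices gives $3\sqrt{\iota Y}+2R\iota$. Substituting the bound on $Y$ proves the second claim.

(c) Sum the identity
\[
(y_i-z_i)^2=(R-y_i)^2-(R-z_i)^2+2(R-z_i)(\Ex_iy_i-z_i)+2(R-z_i)\xi_i .
\]
The first two terms telescope to at most $R^2+2R\sum_{i<n}(z_{i+1}-y_i)_+$. The third is at most $2R(\Ex_iy_i-z_i)_+$. By (b) with $c_i=1-z_i/R$, the last terms sum to at most
\[
10R\sqrt{\iota\cV_n}+14R^2\iota\le\cV_n/2+64R^2\iota .
\]
Rearranging proves (c).
\end{proof}

\end{document}
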